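# A Complexity Trichotomy for Universal Shortest Path Problems with Fixed Weight Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the universal shortest path problem, the edge costs of an elementary $(s,t)$-path are sorted and multiplied by weights that depend on their rank. Turner gave strongly polynomial algorithms on acyclic digraphs for weights that form a fixed number of blocks, and on general digraphs for several particular objectives. We determine the complexity on general digraphs for every fixed pattern in which the $h$ largest and the $k$ smallest costs have individual weights and all other costs share one weight. We assume that costs are non-negative and that every $(s,t)$-path has at least $h+k$ edges. Explicit linear inequalities in the weights separate three cases: the problem is strongly polynomial, NP-hard but pseudo-polynomial, or strongly NP-hard. For example, total cost plus the smallest edge cost can be minimized in strongly polynomial time, whereas minimizing total cost plus the second-smallest edge cost is weakly NP-hard. We also obtain a dichotomy when the block values are fixed and the block lengths are part of the input.

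**Keywords:** Shortest path problem, universal objective function, elementary path, complexity classification, strongly polynomial-time algorithm.

## 1 Introduction

Many criteria for comparing paths depend on the ranks of the edge costs as well as on their values. Let $G=(V,E)$ be a digraph with $n$ nodes, $m$ edges, costs $c(e)\ge 0$, a source $s$ from which every node can be reached, and a sink $t\neq s$. *Paths* are elementary, while *walks* may repeat nodes and edges. For a walk $W$ we write $l(W)$ for its number of edges and $c(W)$ for its total cost. Its $i$-th largest and $i$-th smallest edge costs, counted with multiplicities, are $c_{(i)}(W)$ and $c_{[i]}(W)$.

The *universal shortest path problem (Univ-SPP)* of Turner and Hamacher [15] minimizes a weighted sum of the sorted costs over all $(s,t)$-paths. We consider rational weights that follow a *pattern* $\lambda=(a_1,\dots,a_h;\ \beta;\ b_k,\dots,b_1)$ with $h,k\ge0$. The objective is

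$$f(P)=\sum_{i=1}^{h}a_i\,c_{(i)}(P)+\beta\sum_{i=h+1}^{l(P)-k}c_{(i)}(P)+\sum_{i=1}^{k}b_i\,c_{[i]}(P). \tag{1}$$

As in Turner [14], we assume throughout that paths are long enough for the objective to be defined: **every $(s,t)$-path has at least $h+k$ edges.** Form (1) includes the sum, bottleneck, balanced, $k$-sum, $k$-max, $(k_1,k_2)$-max, $(k_1,k_2)$-balanced, trimmed-mean and anti-trimmed-mean objectives.

The algorithms of [14] are designed for acyclic digraphs. They are carried over to general digraphs for objectives that never increase when a dicycle is deleted from a walk. We show that this property is not necessary for tractability, and we find the exact boundary. It is described by the numbers

$$T(j):=\sum_{i=j+1}^{k}(b_i-\beta),\qquad j=0,1,2,\dots, \tag{2}$$

where $T(j)=0$ for $j\ge k$. For a fixed pattern, our main result (Theorem 1) is the following.

| Pattern | Complexity on general digraphs |
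|---|---|
| all $a_i\ge0$, $\beta=0$, all $b_i\le0$ | strongly polynomial |
| all $a_i\ge0$, $\beta>0$, $T(j)\le0$ for all $j\ge1$ | strongly polynomial |
| all $a_i\ge0$, $\beta>0$, $T(j)>0$ for some $j\ge1$ | NP-hard, pseudo-polynomial for integer costs |
| every other pattern | NP-hard for costs in $\{0,1\}$ |

There is no condition on $T(0)$. Thus, for $\beta>0$, the weight of the smallest cost never changes the complexity class, although the weight of the second-smallest cost can.

Section 2 discusses earlier work. Section 3 estimates how the objective changes when dicycles are deleted. Section 4 proves the classification and its counterpart for variable block lengths, and Section 5 lists open questions.

## 2 Universal Path Problems in Literature

Polynomial algorithms for individual objectives were given by Martello et al. [8] for balanced problems, by Punnen and Aneja [13] for $k$-sum problems, and by Gorski and Ruzika [6] for $k$-max problems. With unrestricted weights, Univ-SPP is strongly NP-hard [15].

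The closest work is Turner [14]. On acyclic digraphs it solves the $(k_1,k_2)$-max and $(k_1,k_2)$-balanced problems in $\mathcal O(n^2m^2\log n)$ time, and the trimmed-mean and anti-trimmed-mean problems in $\mathcal O(n^2m^3)$ time. It also solves every problem with a fixed number of weight blocks on such graphs in strongly polynomial time. On general digraphs it covers the $(k_1,k_2)$-max, $(k_1,k_2)$-balanced, trimmed-mean and anti-trimmed-mean-balanced objectives, and scaled versions of them. All four satisfy

$$a_i\ge0\ \text{ for all } i,\qquad \beta\ge0,\qquad b_i\le\beta\ \text{ for all } i. \tag{3}$$

We call patterns with property (3) *monotone*. We have not been able to consult the thesis announced in [14].

Puerto et al. [12] treat $k$-sum and convex ordered median problems through sequences of sum problems. Chakrabarty and Swamy [2] developed approximation algorithms for ordered and symmetric norms, and Chen et al. [3] study such norms for paths. Deleting edges never increases these norms, so the difference between paths and walks does not matter for them.

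This difference does matter for detour problems. By Fortune, Hopcroft and Wyllie [5], it is NP-complete to decide whether a digraph contains node-disjoint paths between two given pairs of terminals. The same therefore holds for the existence of an $(s,t)$-path through a given edge. In contrast, exact detours are fixed-parameter tractable (Bezáková et al. [1]), and next-to-shortest paths can be found in polynomial time for positive costs (Chen et al. [4]).

We use several known ideas. The block algorithm in Section 4.1 adapts the method of [14], and the reductions in that subsection are routine. Advancing two path ends in a coordinated order goes back to Perl and Shiloach [11]. Keeping a few representative partial paths goes back to Monien [9], and we implement this with the universal sets of Naor et al. [10]. The reduction in Section 4.4 is inspired by the stacked switches of [5]. The main new results are Theorems 3, 4 and 5.

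## 3 Deleting Dicycles from Walks

Every $(s,t)$-walk has at least $h+k$ edges, so (1) also defines $f$ on walks. We can rewrite it as

$$f(W)=\beta\,c(W)+\sum_{i=1}^h(a_i-\beta)\,c_{(i)}(W)+\sum_{i=1}^k(b_i-\beta)\,c_{[i]}(W). \tag{4}$$

For $\theta\ge0$, call an edge *$\theta$-large* if its cost exceeds $\theta$, and *$\theta$-small* otherwise. Let $x_W(\theta)$ and $y_W(\theta)$ be the numbers of $\theta$-large and $\theta$-small edges of $W$. Put $a_i:=\beta$ for $i>h$, and let $H(x):=a_1+\dots+a_x$.

A *shortcut* of an $(s,t)$-walk $W$ is an $(s,t)$-path obtained from $W$ by deleting closed subwalks.

**Lemma 1.** *Every $(s,t)$-walk $W$ satisfies*

$$f(W)=\int_0^\infty\big(H(x_W(\theta))+T(y_W(\theta))\big)\,d\theta. \tag{5}$$

*If the pattern is monotone, then $f(P)\le f(W)$ for every shortcut $P$ of $W$.*

*Proof.* We have $f(W)=\sum_{i\le l(W)}a_ic_{(i)}(W)+\sum_{i\le k}(b_i-\beta)c_{[i]}(W)$. Moreover, $c_{(i)}(W)>\theta$ if and only if $x_W(\theta)\ge i$, and $c_{[i]}(W)>\theta$ if and only if $y_W(\theta)<i$. Writing each cost as the integral of the corresponding indicator gives (5). Under (3), both $H$ and $T$ are non-decreasing, which proves the second claim. □

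For other patterns, deleting small edges can increase the objective. If $\beta>0$, this is compensated when enough large edges are deleted as well. Put

$$M:=\max\Big\{1,\ \Big\lceil \tfrac1\beta\sum_{i=1}^k|b_i-\beta|\Big\rceil\Big\}, \tag{6}$$

so that any two values of $T$ differ by at most $\beta M$.

**Lemma 2.** *Let all $a_i\ge0$, $\beta>0$ and $k\ge1$. Let $P$ be a shortcut of $W$, let $D$ be the multiset of deleted edges, and put*

$$\Phi(\theta):=H(x_W(\theta))-H(x_P(\theta))+T(y_W(\theta))-T(y_P(\theta)),$$

*so that $f(W)-f(P)=\int_0^\infty\Phi(\theta)\,d\theta$.*

*(a) If $T(y_P(\theta))\le T(y_W(\theta))$, then $\Phi(\theta)\ge0$.*

*(b) If $D$ contains at least $M$ edges that are $\theta$-large, then $\Phi(\theta)\ge0$.*

*(c) If $\tau=c_{[k]}(P)$ satisfies $\sum_{e\in D}\min\{c(e),\tau\}\ge M\tau$, then $f(P)\le f(W)$.*

*Proof.* Claim (a) holds because $H$ is non-decreasing. In particular, $\Phi(\theta)\ge0$ whenever $y_P(\theta)\ge k$, since both values of $T$ are then zero.

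If $y_P(\theta)<k$, then $x_P(\theta)>h$, because $l(P)\ge h+k$. Beyond $h$ the function $H$ has slope $\beta$. Hence

$$\Phi(\theta)\ge\beta\,\big(x_W(\theta)-x_P(\theta)-M\big). \tag{7}$$

This proves (b). For (c), note that $\Phi(\theta)\ge0$ for $\theta\ge\tau$ and that (7) holds for $\theta<\tau$. Integration gives

$$f(W)-f(P)\ge\beta\Big(\sum_{e\in D}\min\{c(e),\tau\}-M\tau\Big)\ge0. \qquad\square$$

Our two main algorithms replace parts of an optimal path by stored paths. The next lemma will be used to show that such a replacement creates no dicycle.

**Definition 1.** A *best path* is an optimal $(s,t)$-path with the fewest edges. The *profile* of a walk consists of its number of edges, the multiset of its $h$ largest costs, and the multiset of its $k$ smallest costs. Here and below, if fewer items exist than are requested, all of them are taken.

**Lemma 3.** *Let $P$ be a best path. Let $W$ arise from $P$ by replacing a subpath $Q$ by a path $Q'$ with the same end nodes, the same profile and $c(Q')\le c(Q)$. Then $W$ has the same profile as $P$. If $W$ is elementary, it is a best path. Otherwise every shortcut $P'$ of $W$ satisfies $f(P')>f(W)$.*

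*Proof.* The profile of a concatenation is determined by the profiles of its parts. So $W$ and $P$ have the same profile, and (4) gives $f(W)\le f(P)$ when $\beta\ge0$, which we assume whenever this lemma is used. This settles the elementary case. If $W$ is not elementary, a shortcut has fewer edges than $P$. It is therefore not optimal, and its value exceeds $f(P)\ge f(W)$. □

We stress that $\beta\ge0$ is a hypothesis of Lemma 3. The lemma is applied only in Sections 4.2 and 4.3, where $\beta>0$.

## 4 Complexity of Univ-SPP on General Digraphs

**Theorem 1.** *Fix a rational pattern $\lambda$. Consider Univ-SPP on digraphs with non-negative costs in which every $(s,t)$-path has at least $h+k$ edges.*

*(a) Suppose that all $a_i\ge0$, and that either $\beta=0$ and all $b_i\le0$, or $\beta>0$ and $T(j)\le0$ for all $j\ge1$. Then the problem is solvable in strongly polynomial time.*

*(b) Suppose that all $a_i\ge0$, $\beta>0$ and $T(j)>0$ for some $j\ge1$. Then the problem is NP-hard, and for integer costs at most $C$ it is solvable in time polynomial in $m$ and $C$.*

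*(c) In every other case the problem is NP-hard, even for costs in $\{0,1\}$.*

Section 4.1 proves (c) and the monotone cases of (a), which include those with $\beta=0$ or $k=0$. Section 4.2 completes (a). Sections 4.3 and 4.4 prove the two statements in (b).

Little is lost by assuming non-negative costs. If $\beta=0$, adding a constant to all costs changes the value of every path by the same amount. If $\beta\ne0$ and negative costs are allowed, giving every edge cost $-\beta$ produces the longest path problem.

### 4.1 Monotone Patterns and Weights in Blocks

In [14] the ranks $k_1,k_2$ may be part of the input. To cover this setting, divide $a_1,\dots,a_h$ and $b_1,\dots,b_k$ into a total of $p$ blocks of consecutive equal weights. In the *block version* of Univ-SPP, the weight $\beta$ and the two sequences of block values are fixed, while the block lengths belong to the input.

**Lemma 4.** *For costs in $\{0,1\}$, Univ-SPP is NP-hard for every fixed pattern in which some $a_i<0$, or $\beta<0$, or $\beta=0$ and some $b_i>0$. The block version is NP-hard for such costs if $\beta\ge0$ and some block of the $b_i$ has a value $\gamma>\beta$.*

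*Proof.* To *prepend* edges means to attach a new path with these edges in front of the source and to make its first node the new source. Each construction prepends at least $h+k$ edges, so the length assumption holds.

If $\beta<0$, prepend $h+k$ edges and give every edge cost 1. Then $f(P)$ is a constant plus $\beta l(P)$, and we obtain the longest path problem.

In the other cases we start from a digraph with $n_0$ nodes and ask for an $(s,t)$-path through a given edge $e$. This problem is NP-complete [5].

If $a_i<0$, give $e$ cost 1 and all other edges cost 0. Prepend $i-1$ edges of cost 1 and $h+k$ edges of cost 0. A path has value $a_1+\dots+a_i$ if it uses $e$, and the larger value $a_1+\dots+a_{i-1}$ otherwise.

Finally, suppose that $\beta\ge0$ and $b_{i+1}=\dots=b_{i+\rho}=\gamma$, where $\rho(\gamma-\beta)>\beta n_0$. For $\beta=0$ we can take $\rho=1$. In the block version we can take $\rho=\mathcal O(n_0)$ and give all other blocks length 1. Replace $e$ by a path of $\rho$ edges of cost 0, and give all other edges cost 1. Prepend $i$ edges of cost 0 and $h+k$ edges of cost 1.

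By (5), a path with $x$ edges of cost 1 has value $H(x)+T(i+\rho)$ if it passes through $e$, and $H(x)+T(i)$ otherwise. The term $H(x)$ varies by at most $\beta n_0$ between paths, whereas $T(i)-T(i+\rho)=\rho(\gamma-\beta)$. So an optimal path passes through $e$ whenever some path does. □

**Theorem 2.** *Under the cost and length assumptions of Theorem 1, the block version is solvable on general digraphs in $\mathcal O(n^pm^p(m+n\log n))$ time if its values satisfy (3). Otherwise it is NP-hard for costs in $\{0,1\}$.*

*Proof.* The hardness follows from Lemma 4, so assume (3).

Sort the edges by non-increasing cost. In each of the $\mathcal O(m^p)$ possible ways, cut this list into $p+1$ consecutive, possibly empty classes. In rank order, these correspond to the $p$ blocks and to the middle range of weight $\beta$. Multiply each cost by the weight of its class.

Call an $(s,t)$-walk *admissible* if, for every block, it uses exactly as many edges of the corresponding class as the block is long. The modified cost of an admissible walk $W$ equals $f(W)$. Every $(s,t)$-path is admissible for some choice of classes.

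To find a cheapest admissible walk, take one copy of $V$ for each of the at most $n^p$ vectors of block counts. An edge of a block class increases one count. An edge of the middle class stays within a copy and has non-negative modified cost. We can therefore process the copies in lexicographic order, with one run of Dijkstra's algorithm in each.

The best walk over all choices of classes has value at most the optimum. By Lemma 1, any shortcut of it is an optimal path. □

### 4.2 A Strongly Polynomial Algorithm beyond Monotone Patterns

In this subsection all $a_i\ge0$, $\beta>0$, $k\ge1$, and $T(j)\le0$ for all $j\ge1$. We grow a path in both directions from its cheapest edge. Ties between edge costs are broken by a fixed order of $E$.

**Definition 2.** A *rooted path* is a path $Q=Le_0R$ with a distinguished edge $e_0$, its *root*. The possibly empty subpaths $L$ and $R$ are its *arms*. The *signature* of $Q$ consists of its profile together with

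1. the root,
2. the sequences of its first $M+k$ edges and its last $M+k$ edges,
3. the $M+1$ most expensive edges of $L$ and the $M+1$ most expensive edges of $R$.

The end nodes of the edges listed in 1–3 are called *recorded*.

For an arm $L$, let $\mu_j(L)$ be its $j$-th largest cost, with $\mu_j(L)=-\infty$ if $l(L)<j$.

**Definition 3.** Let $P=AQB$ be an $(s,t)$-path with a rooted subpath $Q=Le_0R$. We call $Q$ a *core* of $P$ if $e_0$ has minimum cost in $P$ and

$$l(A)=0\quad\text{or}\quad\mu_{M+1}(R)\le\mu_M(L), \tag{8}$$

$$l(B)=0\quad\text{or}\quad\mu_{M+1}(L)\le\mu_M(R). \tag{9}$$

**Lemma 5.** *Every core $Q\ne P$ of $P$ can be extended by one edge to a core of $P$.*

*Proof.* Suppose that both $A$ and $B$ contain edges. By symmetry, assume $\mu_M(L)\le\mu_M(R)$. Extend $L$ by the last edge of $A$ to $L^+$. Condition (8) is preserved because $\mu_M(L^+)\ge\mu_M(L)$. Condition (9) holds because

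$$\mu_{M+1}(L^+)\le\mu_M(L)\le\mu_M(R).$$

If $l(B)=0$, the same extension preserves (8), and (9) holds trivially. The case $l(A)=0$ is symmetric. □

A signature records only a bounded number of nodes. Nevertheless, it guarantees that a replacement which is no more expensive avoids the rest of a best path entirely.

**Lemma 6.** *Let $Q$ be a core of a best path $AQB$. Let $Q'$ be a rooted path with the same signature and $c(Q')\le c(Q)$. Then $AQ'B$ is a best path with core $Q'$.*

*Proof.* Write $W=AQ'B$ and $Q'=L'e_0R'$, and let $u$ and $v$ be the first and last nodes of $Q'$. By Lemma 3, $W$ has the same profile as $AQB$. Since $k\ge1$, the root has minimum cost in $W$. Conditions (8) and (9) hold for $Q'$ because the signature determines the values $\mu_M$ and $\mu_{M+1}$ of both arms. It remains to show that $W$ is elementary.

Suppose it is not. Let $z$ be the first node of $A$ that lies on $Q'$. Let $z'$ be the first node of the subpath $Q'[z,v]$ that lies on $B$. Since $A$ and $B$ are node-disjoint, we have $z\ne z'$, and

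$$P':=A[s,z]\;Q'[z,z']\;B[z',t] \tag{10}$$

is a shortcut of $W$. As $W$ is not elementary, $z\ne u$ or $z'\ne v$.

All recorded nodes lie on $Q$, which meets $A$ only in $u$ and $B$ only in $v$. Hence $z$ is unrecorded if $z\ne u$, and $z'$ is unrecorded if $z'\ne v$. By item 2 of the signature, at least $M+k$ edges are deleted in (10). We show that $\Phi(\theta)\ge0$ for every $\theta\ge0$, where $\Phi$ refers to $W$ and $P'$.

*Case 1: $y_W(\theta)<k$.* At least $M$ of the deleted edges are $\theta$-large, so Lemma 2(b) applies.

*Case 2: $y_W(\theta)\ge k$ and $y_{P'}(\theta)\ge1$.* Then $T(y_{P'}(\theta))\le0=T(y_W(\theta))$, so Lemma 2(a) applies.

*Case 3: $y_W(\theta)\ge k$ and $y_{P'}(\theta)=0$.* The root is $\theta$-small, so it is not in $P'$. Thus $Q'[z,z']$ lies within one arm.

Suppose it lies within $R'$. Then $z\ne u$, so $l(A)>0$ and $z$ is unrecorded. The edge $e$ of $Q'$ leaving $z$ is therefore not among the $M+1$ most expensive edges of $R'$. It belongs to $P'$ and hence is $\theta$-large. By (8),

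$$\theta<c(e)\le\mu_{M+1}(R')\le\mu_M(L'). \tag{11}$$

So $L'$ contains at least $M$ edges that are $\theta$-large. All of $L'$ is deleted, and Lemma 2(b) applies.

If $Q'[z,z']$ lies within $L'$, then $z'\ne v$. The same argument, with the edge of $Q'$ entering $z'$ and with (9), finds $M$ deleted $\theta$-large edges in $R'$.

Integration now gives $f(P')\le f(W)$, contradicting Lemma 3. □

**Theorem 3.** *Let all $a_i\ge0$, $\beta>0$, $k\ge1$ and $T(j)\le0$ for all $j\ge1$. Under the cost and length assumptions of Theorem 1, Univ-SPP on general digraphs can be solved with $m^{\mathcal O(h+k+M)}$ operations. For a fixed pattern the algorithm is strongly polynomial.*

*Proof.* In stage 1, store every non-loop edge as a rooted path. In stage $i=2,\dots,n-1$, form all elementary extensions of the paths stored in stage $i-1$ by one edge at either end. For each signature that occurs, store one extension of minimum total cost. Finally, return a stored $(s,t)$-path of minimum value $f$.

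Let $l^*$ be the number of edges of a best path. We claim that every stage $i\le l^*$ stores a core of some best path. For $i=1$, take a cheapest edge of a best path. Its arms are empty, so (8) and (9) hold. If a core is stored in stage $i<l^*$, then by Lemma 5 one of its extensions is a core. By Lemma 6, the path stored for the signature of that extension is again a core of a best path. Hence stage $l^*$ stores a best path.

There are $m^{\mathcal O(h+k+M)}$ signatures. Every number computed is a sum of at most $n$ costs, possibly multiplied by the fixed weights. This proves the time bound. □

The running time cannot be polynomial in $M$ unless P = NP. Indeed, the last construction in Lemma 4, with $\rho=1$ and $\alpha=n_0+1$, shows that minimizing $c(P)+\alpha c_{[1]}(P)$ is NP-hard when $\alpha$ is given in unary as part of the input.

### 4.3 A Pseudo-Polynomial Algorithm

We now drop the condition on $T$. Let all $a_i\ge0$, $\beta>0$ and $k\ge1$, and let the costs lie in $\{0,1,\dots,C\}$ with $C\ge2$. We show that only $\mathcal O(\log C)$ nodes of a partial path need to be protected against repetition.

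**Definition 4.** Let $B=(z_0,e_1,z_1,\dots,e_q,z_q)$ be a path. A node $z_i$ with $i\ge1$ is *exposed* if $i>q-k$, or if $i\le q-k$ and

$$\sum_{j=1}^{i}\min\{c(e_j),\tau_i\}<M\tau_i,\qquad\text{where }\tau_i:=\max\{c(e_{i+1}),\dots,c(e_{i+k})\}. \tag{12}$$

Let $X^+(B)$ be the set of exposed nodes. For a path $A$, define $X^-(A)$ in the same way, reading $A$ backwards from its last node.

**Lemma 7.** *(a) The sets $X^+(B)$ and $X^-(A)$ have at most $r:=k+2Mk(\lfloor\log_2C\rfloor+1)$ elements.*

*(b) Let $A$ be an $(s,v)$-path and $B$ a $(v,t)$-path with $X^-(A)\cap X^+(B)=\emptyset$. If $AB$ is not elementary, it has a shortcut $P'$ with $f(P')\le f(AB)$.*

*Proof.* (a) Inequality (12) forces $\tau_i\ge1$. It therefore suffices to show, for each integer $g\ge0$, that at most $2Mk$ indices satisfy both (12) and $2^g\le\tau_i<2^{g+1}$.

Otherwise, taking every $k$-th such index gives $i_0<\dots<i_{2M}$ with consecutive differences at least $k$. Each of the first $2M$ corresponding nodes is followed within $k$ edges by an edge of cost at least $2^g$. These edges are distinct and precede $z_{i_{2M}}$. For $i=i_{2M}$, the sum in (12) is thus at least $2M\cdot2^g>M\tau_i$, a contradiction.

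(b) Let $z$ be the first node of $A$ that lies on $B$. Then $z\ne v$, and $P'=A[s,z]B[z,t]$ is a shortcut. The node $z$ is unexposed in at least one of $A$ and $B$. The two cases are symmetric, so let $z=z_i$ be unexposed in $B$.

The edges $e_{i+1},\dots,e_{i+k}$ belong to $P'$, and hence $\tau:=c_{[k]}(P')\le\tau_i$. The edges $e_1,\dots,e_i$ are deleted. If $\tau>0$, then

$$\sum_{j=1}^i\min\{c(e_j),\tau\}\ \ge\ \frac{\tau}{\tau_i}\sum_{j=1}^i\min\{c(e_j),\tau_i\}\ \ge\ M\tau.$$

The resulting inequality is trivial for $\tau=0$. Lemma 2(c) completes the proof. □

**Theorem 4.** *Let all $a_i\ge0$, $\beta>0$ and $k\ge1$, with arbitrary $b_i$. Under the length assumption, Univ-SPP on general digraphs with costs in $\{0,\dots,C\}$, $C\ge2$, can be solved with $m^{\mathcal O(h+k)}C^{\mathcal O(Mk)}$ operations.*

*Proof.* For every $q\le n$, Naor et al. [10] construct in $2^{\mathcal O(q)}n^{\mathcal O(1)}$ time a family $\mathcal U$ of $2^{\mathcal O(q)}\log n$ subsets of $V$ with the following property: for each $q$-element set $S\subseteq V$, every subset of $S$ equals $S\cap U$ for some $U\in\mathcal U$. Take $q=\min\{n,2r\}$. For any two disjoint sets of at most $r$ nodes, some member of $\mathcal U$ then contains the first and avoids the second.

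Stage 0 stores the trivial path $(s)$. In stage $i=1,\dots,n-1$, the candidates are the elementary paths obtained by appending an edge to a path stored in stage $i-1$. For each last node, each profile and each $U\in\mathcal U$, store a candidate $A$ of minimum total cost among those with these data and $X^-(A)\subseteq U$, if there is one. Return a stored $(s,t)$-path of minimum value $f$.

Suppose that a candidate $A$ is a prefix of a best path $AB$. The sets $X^-(A)$ and $X^+(B)$ are disjoint, because neither contains the common node of $A$ and $B$. By Lemma 7(a), some $U\in\mathcal U$ contains the first set and avoids the second.

Let $A'$ be the path stored for this $U$ and for the last node and profile of $A$. Then $c(A')\le c(A)$ and $X^-(A')\cap X^+(B)=\emptyset$. By Lemmas 3 and 7(b), $A'B$ is elementary and is a best path. By induction, each stage up to $l^*$ stores a prefix of a best path, so stage $l^*$ stores a best path.

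The time bound follows from $2^{\mathcal O(r)}=C^{\mathcal O(Mk)}$. □

**Corollary 1.** *For every fixed pattern with non-negative weights and $\beta>0$, Univ-SPP with non-negative rational costs has a fully polynomial-time approximation scheme on general digraphs satisfying the length assumption.*

*Proof.* For $k=0$, Theorem 2 solves the problem exactly, so let $k\ge1$. Let $0<\varepsilon\le1$, let $f^*$ be the optimal value, and let $\lambda_-$ and $\lambda_+$ be the smallest and largest positive weights. Replacing all positive costs by 1 and applying Theorem 4 finds a path of value zero if one exists.

Assume $f^*>0$. By trying all positive edge costs and keeping the best result, we may assume that we know the largest cost $\gamma$ that receives a positive weight in a fixed optimal path. Then $\lambda_-\gamma\le f^*\le n\lambda_+\gamma$. Put

$$\Gamma:=\frac{3n\lambda_+\gamma}{\lambda_-},\qquad \Delta:=\frac{\varepsilon\lambda_-\gamma}{n\lambda_+}.$$

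Apply Theorem 4 to the costs $\lfloor\min\{c(e),\Gamma\}/\Delta\rfloor$, which are $\mathcal O(n^2/\varepsilon)$. With respect to the capped costs $\min\{c(e),\Gamma\}$, the path found has value at most

$$f^*+n\lambda_+\Delta\le(1+\varepsilon)f^*<\lambda_-\Gamma.$$

So none of its costs that reach $\Gamma$ receives a positive weight. Capping preserves the order of the costs, and hence the path has the same value under the original costs. □

### 4.4 Weakly NP-Hard Patterns

**Theorem 5.** *For every fixed pattern with $\beta>0$ and $T(j)>0$ for some $j\ge1$, Univ-SPP is NP-hard on digraphs with non-negative integer costs that satisfy the length assumption. Under the exponential time hypothesis it cannot be solved in $m^{\mathcal O(1)}C^{o(1)}$ time, where $C$ is the largest cost.*

*Proof.* Fix such a $j$, and note that $j<k$. Take a 3-SAT formula with variables $\xi_1,\dots,\xi_\nu$, each of which occurs, and clauses $Z_1,\dots,Z_\kappa$. Let $J_i$ be the set of indices of the clauses containing $\xi_i$ or $\bar\xi_i$.

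*The digraph.* Introduce nodes $d_0,\dots,d_\nu$, $u_0,\dots,u_\nu$ and $g_0,\dots,g_\kappa$. For each literal $\ell\in\{\xi_i,\bar\xi_i\}$, introduce a node $w_\ell$ and nodes $p_{\ell,r},q_{\ell,r}$ for $r\in J_i$. With $J_i=\{r_1<\dots<r_z\}$, add the *down links* and *up links*

$$\begin{array}{ccccccccccc}
d_{i-1}&\to&w_\ell&\to&p_{\ell,r_1}&\to&\cdots&\to&p_{\ell,r_z}&\to&d_i,\\
u_{i-1}&\leftarrow&w_{\bar\ell}&\leftarrow&q_{\ell,r_1}&\leftarrow&\cdots&\leftarrow&q_{\ell,r_z}&\leftarrow&u_i.
\end{array} \tag{13}$$

The second row uses the node $w_{\bar\ell}$ of the opposite literal. The up link displayed below a down link is its *mate*. Add the following edges of cost 0:

- a *rung* $(p_{\ell,r},q_{\ell,r})$ for every such pair of nodes;
- edges $(g_{r-1},p_{\ell,r})$ and $(q_{\ell,r},g_r)$ whenever $\ell\in Z_r$;
- a path of $k$ edges from $d_\nu$ to $g_0$, and the edge $(g_\kappa,u_\nu)$.

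Every route from $d_0$ to $d_\nu$ along down links has $N=\sum_i(|J_i|+2)\le2\nu+3\kappa$ links. Give them the *heights* $N,N-1,\dots,1$ in this order, and give each mate the height of its down link.

Put $\sigma_\eta:=K^{2\eta}$, where $K\ge2$ is an integer, depending only on the pattern, with

$$\frac{|b_j-\beta|}{K}+\frac{\beta(2k+1)}{K^2-1}<T(j). \tag{14}$$

Replace each link of height $\eta$ by a path of $k$ edges of cost $\sigma_\eta$. If the link has the form $d_{i-1}\to w_\ell$, insert one further edge of cost $\sigma_\eta/K$ into this path.

Finally, let $t=u_0$. Join $s$ to $d_0$ by a path with $j-1$ edges of cost 0 and $h$ edges of cost $\sigma_N$, taking $s=d_0$ if this path is empty.

*The $(s,t)$-paths.* The *descent* of an $(s,t)$-path $P$ is its maximal subpath that starts at $d_0$ and consists of down links. It ends at a node $w_\ell$, at a node $p_{\ell,r}$, or at $d_\nu$.

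We claim that $P$ ends with the mates of the links of its descent, in reverse order, with one exception. If the descent ends with $d_{i-1}\to w_\ell$, then $w_\ell\to u_{i-1}$ takes the place of the mate of that link.

To prove this, follow the descent forwards and, at the same time, follow $P$ backwards from $t$. There are three kinds of steps.

1. The next down link is $d_{i-1}\to w_\ell$, and the known final part of $P$ starts at $u_{i-1}$. If the descent ends at $w_\ell$, the only way to continue is $w_\ell\to u_{i-1}$. Otherwise $P$ does not use that link, so it enters $u_{i-1}$ from $w_{\bar\ell}$.
2. The next down link leaves $w_\ell$, and the known final part starts at $w_{\bar\ell}$. Since $P$ leaves $d_{i-1}$ towards $w_\ell$, it must enter $w_{\bar\ell}$ from $q_{\ell,r_1}$.
3. The next down link leaves $p_{\ell,r}$, and the known final part starts at $q_{\ell,r}$. The rung at $p_{\ell,r}$ is then unused, so $P$ enters $q_{\ell,r}$ by the mate of this down link.

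This proves the claim. If the descent ends at $p_{\ell,r}$, then $P$ continues along the rung to $q_{\ell,r}$, where its known final part starts. Hence every $(s,t)$-path has one of two forms.

- An *incomplete* path descends to some $w_\ell$ or $p_{\ell,r}$ and returns along up links, after one rung in the second case.
- A *complete* path consists of a descent to $d_\nu$, a *middle part* from $d_\nu$ to $u_\nu$, and the mates of the descent.

In particular, every $(s,t)$-path has at least $h+2k$ edges.

*Their values.* Let $S_\eta\le(2k+1)\sigma_\eta$ be the combined cost of one down link and one up link of height $\eta$. It does not depend on the links chosen. Put

$$F:=\sigma_N\sum_{i=1}^h a_i+\beta\sum_{\eta=1}^N S_\eta. \tag{15}$$

The $h$ largest costs of every path equal $\sigma_N$. A complete path has at least $k$ edges of cost 0. By (4), its value is $F$ plus $\beta$ times the cost of its middle part.

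Now let $P$ be incomplete, and let its last down link have height $\eta$. Its $k$ smallest costs, in increasing order, are $j-1$ zeros, one cost equal to $0$ or $\sigma_\eta/K$, and $k-j$ costs equal to $\sigma_\eta$. The single cost comes from the rung or from the extra edge of the last down link. Extra edges of greater height cost more than $\sigma_\eta$. By (4) and (14),

$$f(P)-F\ \ge\ T(j)\,\sigma_\eta-|b_j-\beta|\,\frac{\sigma_\eta}{K}-\beta\sum_{\eta'<\eta}S_{\eta'}\ >\ 0, \tag{16}$$

where we used $\sum_{\eta'<\eta}\sigma_{\eta'}\le\sigma_\eta/(K^2-1)$. Thus $f(P)\le F$ if and only if $P$ is complete and its middle part has cost 0.

*The equivalence.* A descent to $d_\nu$ and its mates occupy the nodes $p_{\ell,r},q_{\ell,r}$ of exactly one literal $\ell$ of each variable. Declare these literals false. Every truth assignment arises in this way.

A middle part of cost 0 uses no link. For each $r$ it must therefore pass through $g_{r-1},p_{\ell,r},q_{\ell,r},g_r$ for some $\ell\in Z_r$. It can avoid the occupied nodes exactly when every clause contains a true literal. So the formula is satisfiable if and only if the optimal value is at most $F$.

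The digraph has $\mathcal O(\nu+\kappa)$ edges, and its largest cost is $C=K^{2N}=2^{\mathcal O(\nu+\kappa)}$. The reduction is therefore polynomial. An $m^{\mathcal O(1)}C^{o(1)}$ algorithm would decide 3-SAT in $2^{o(\nu+\kappa)}$ time, which contradicts the exponential time hypothesis [7]. □

This completes the proof of Theorem 1. We apply it to some concrete objectives. The *$(k_1,k_2)$-Winsorized sum* adds all costs after replacing the $k_1$ largest by $c_{(k_1+1)}(P)$ and the $k_2$ smallest by $c_{[k_2+1]}(P)$. Its pattern has $h=k_1+1$ and $k=k_2+1$.

**Corollary 2.** *Under the assumptions of Theorem 1, the following holds for fixed integers $k_1\ge0$, $k_2\ge1$ and fixed rational $\alpha>0$.*

*(a) Minimizing $c(P)+\alpha\,c_{[k_2]}(P)$ is strongly polynomial for $k_2=1$ and weakly NP-hard for $k_2\ge2$.*

*(b) Minimizing the $(k_1,k_2)$-Winsorized sum is weakly NP-hard.*

*(c) Minimizing the anti-trimmed-mean objective $\sum_{i\le k_1}c_{(i)}(P)+\sum_{i\le k_2}c_{[i]}(P)$ is strongly NP-hard. After $\alpha\,c(P)$ is added, the problem is strongly polynomial for $k_2=1$ and weakly NP-hard for $k_2\ge2$.*

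*Each of these weakly NP-hard problems has a pseudo-polynomial algorithm and a fully polynomial-time approximation scheme.*

*Proof.* All weights are non-negative. In (a), $\beta=1$ and $T(j)=\alpha$ for $j<k_2=k$. In (b), $\beta=1$ and $T(k_2)=k_2$. In (c), $\beta=0$ and $b_1=1$ before the addition. Afterwards, $\beta=\alpha$ and $T(j)=k_2-j$ for $j\le k_2=k$. Apply Theorem 1 and Corollary 1. □

## 5 Conclusion

For non-negative costs and paths of sufficient length, we have classified Univ-SPP on general digraphs for all fixed patterns of the form (1). When the block lengths are part of the input, the polynomial cases are exactly the monotone ones, unless P = NP. For fixed patterns the tractable class is larger. If all $a_i\ge0$ and $\beta>0$, a pseudo-polynomial algorithm always exists, and the signs of $T(1),\dots,T(k-1)$ decide between a strongly polynomial algorithm and NP-hardness.

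The exponents in Theorems 3 and 4 depend on the pattern and have not been optimized. We do not know whether $c(P)+\alpha c_{[1]}(P)$ can be minimized in $\varphi(\alpha)\,m^{\mathcal O(1)}$ time for some function $\varphi$. We have also not treated undirected graphs, or weights whose values depend on the path length, as in the minimum deviation objective.

## References

[1] I. Bezáková, R. Curticapean, H. Dell, and F. V. Fomin. Finding detours is fixed-parameter tractable. In *Proceedings of ICALP*, 2017. arXiv:1607.07737.

[2] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In *Proceedings of STOC*, 2019. arXiv:1811.05022.

[3] K. Chen, J. Li, Y. Rabani, and Y. Zhang. New results on a general class of minimum norm optimization problems. arXiv:2504.13489, 2025.

[4] K. Chen, N. Wein, and Y. Zhang. A polynomial-time algorithm for the next-to-shortest path problem on positively weighted directed graphs. arXiv:2511.04345, 2025.

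[5] S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10(2):111–121, 1980.

[6] J. Gorski and S. Ruzika. On k-max-optimization. *Operations Research Letters*, 37(1):23–26, 2009.

[7] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[8] S. Martello, W. R. Pulleyblank, P. Toth, and D. de Werra. Balanced optimization problems. *Operations Research Letters*, 3(5):275–278, 1984.

[9] B. Monien. How to find long paths efficiently. *Annals of Discrete Mathematics*, 25:239–254, 1985.

[10] M. Naor, L. J. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. In *Proceedings of FOCS*, pages 182–191, 1995.

[11] Y. Perl and Y. Shiloach. Finding two disjoint paths between two pairs of vertices in a graph. *Journal of the ACM*, 25(1):1–9, 1978.

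[12] J. Puerto, A. M. Rodríguez-Chía, and A. Tamir. Revisiting k-sum optimization. *Mathematical Programming*, 165:579–604, 2017.

[13] A. P. Punnen and Y. P. Aneja. On k-sum optimization. *Operations Research Letters*, 18(5):233–236, 1996.

[14] L. Turner. Variants of the shortest path problem. *Algorithmic Operations Research*, 6(2):91–104, 2011.

[15] L. Turner and H. W. Hamacher. Universal shortest paths. Report in Wirtschaftsmathematik 128, University of Kaiserslautern, 2010.
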